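# IRREGULAR SAMPLING OF BAND-LIMITED FUNCTIONS IN HIGH DIMENSIONS: SHARP DIMENSION-FREE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\in L^p(\mathbb R^m)$ have its spectrum in the Euclidean ball of radius $\omega$. For $2\le p<\infty$ it is shown that the local maximal function of $f$ over Euclidean balls of radius $\delta$ has norm at most $e^{\delta\omega}\|f\|_p$, and that no smaller constant works in all dimensions. A two-sided weighted sampling inequality with constants independent of $m$ follows for $\delta$-dense sets with $\delta\omega<1/e$. For $1\le p<2$ both halves of such an inequality fail, however small $\delta\omega$ is, even for Voronoi weights. Two reconstruction algorithms are then compared in $L^2$, with the ideal low-pass filter and without relaxation. The critical value of $\delta\omega$ for convergence with every $\delta$-partition of unity tends, as $m\to\infty$, to $\log2$ for the spline iteration and to $\frac12\log 2$ for the method of adaptive weights.

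**Key words.** irregular sampling, local maximal function, Plancherel–Pólya inequality, dimension-free estimates, iterative reconstruction

**AMS subject classifications.** 42B25, 32A15, 41A17, 94A20

**1. Introduction.** Feichtinger and Gröchenig [FG] showed that a band-limited function in any of the spaces $L^p(\mathbb R^m)$ can be recovered by iteration from its values on a sufficiently dense set. Their theory rests on the fact that such a function and its local maximal function have comparable norms [FG, Thm. 2.1(iii)]. The constant comes from an auxiliary filter and may depend on $m$. So may the admissible density and the stability bounds derived from it.

**1.1. The questions.** Suppose that the spectrum lies in the Euclidean ball of radius $\omega$, and that every point is within Euclidean distance $\delta$ of a sampling point. The product $\delta\omega$ has the same meaning in every dimension, and two questions arise.

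(1) For which $p$ can the local maximal function be estimated in terms of $\delta\omega$ alone, and with what constant?

(2) The algorithms of [FG] admit an arbitrary $\delta$-partition of unity. How large may $\delta\omega$ be if they are to converge in all dimensions? Does the method of adaptive weights need a higher density, a possibility mentioned before [FG, Thm. 3.3]?

For $2\le p<\infty$ the answer to (1) is $e^{\delta\omega}$. For $1\le p<2$ there is no such estimate. We answer (2) in $L^2$, for the ideal filter and without relaxation: the critical values are $\log2$ for the spline iteration and $\frac12\log2$ for adaptive weights.

**1.2. The approach of this paper.** We average $\|f(\cdot+iy)\|_p^p$ over a Gaussian vector $y$ and prove that, for $p\ge2$, the average is a logarithmically convex function of the variance. The dimension affects its growth at infinity only through lower-order factors, and convexity removes them.

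The constant is approached by radial functions. In high dimensions these can resemble the real exponential $e^{-\omega|x|}$ on the shell that carries their mass. For $p<2$ we show that a fixed fraction of the bandwidth can be saved by passing to more variables, and we repeat this step.

**1.3. Review of the literature.** The Plancherel–Pólya inequality [PP] states that $\|f(\cdot+w)\|_p\le e^{\omega|w|}\|f\|_p$ for each $w\in\mathbb C^m$. Our first theorem says that, for $p\ge2$, the supremum over $|w|\le\delta$ can be moved inside the integral at no cost.

In one dimension Gröchenig [Gr] proved convergence of the Voronoi iteration up to the Nyquist rate. In several dimensions he used Taylor's formula, which leads to the constant $\log2$. Adcock, Gataric, and Hansen [AGH] removed the dependence on $m$ for balls and obtained the $L^2$ bounds $2-e^{\delta\omega}$ and $e^{\delta\omega}$. Their argument gives our maximal inequality for $p=2$, and hence for even integers $p$ by passing to $f^{p/2}$.

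Sampling is stable in the larger range $\delta\omega<\pi/2$ of Beurling [B]. The explicit bounds of [AGR] for that range depend on $m$. One might therefore suspect that $\log2$ is an artifact of the proof, as it was in the theorem of Duffin and Eachus [DE] later sharpened by Kadec [Ka]. For general partitions of unity we show that it is not.

The closest $L^p$ results concern the gradient of a polynomial under Gaussian measure. A dimension-free inequality with the square root of the degree was conjectured in [EI]. It was proved for even $p$ by Kosov [Ko], and for all $p\ge2$ by Chen, Chewi, Lu, and Zhang [CCLZ]. The last paper suggested to us the use of complex Gaussian measures for exponents that are not even. It uses a moment recursion and complex rotations, whereas we use convexity in the variance. Gaussian integration by parts for powers of entire functions appears in [J], [Ca]. The passage from normalized sums to multilinear polynomials in Lemma 4.3 is a classical device; cf. [Be].

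**1.4. A short overview.** Section 2 fixes the notation and recalls the known $L^2$ estimates. The results are stated in § 3 and proved in § 4.

**2. Function spaces and operators.** We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The closed Euclidean ball of radius $r$ about $x$ is $K_r(x)$, and $K_r=K_r(0)$. The space $B^p_\omega=B^p_\omega(\mathbb R^m)$ consists of all $f\in L^p(\mathbb R^m)$ with $\operatorname{supp}\hat f\subseteq K_\omega$. Its elements extend to entire functions on $\mathbb C^m$. The Euclidean norm of the tensor of all $k$th derivatives is denoted by $|D^kf|$.

DEFINITION 2.1. The *real* and *complex local maximal functions* are
$$f^\#_\delta(x)=\sup_{y\in\mathbb R^m,\ |y|\le\delta}|f(x+y)|,\qquad f^*_\delta(x)=\sup_{w\in\mathbb C^m,\ |w|\le\delta}|f(x+w)|.$$

DEFINITION 2.2. Let $X=(x_i)$ be locally finite. A *$\delta$-partition of unity* ($\delta$-PU) is a family $\Psi=(\psi_i)$ of nonnegative measurable functions with $\sum\psi_i=1$ and $\psi_i=0$ outside $K_\delta(x_i)$. We put $w_i=\int\psi_i$ and
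$$Sp_\Psi f=\sum_i f(x_i)\psi_i,\qquad \|f\|_{p,\Psi}=\Big(\sum_i w_i|f(x_i)|^p\Big)^{1/p}.$$

*Example.* A Borel map $T:\mathbb R^m\to X$ with $|T(x)-x|\le\delta$ defines a $\delta$-PU, namely the indicator functions of the sets $T^{-1}(x_i)$. Then $Sp_\Psi f=f\circ T$ and $\|f\|_{p,\Psi}=\|f\circ T\|_p$. If $X$ is $\delta$-dense, meaning that the balls $K_\delta(x_i)$ cover $\mathbb R^m$, we may take for $T(x)$ a nearest point of $X$. This gives the *Voronoi partition*.

Let $P$ be the orthogonal projection of $L^2$ onto $B^2_\omega$, i.e., the ideal low-pass filter. Two operators on $B^2_\omega$ are defined by
$$A_\Psi=P\,Sp_\Psi,\qquad \langle A^+_\Psi f,g\rangle=\sum_i w_if(x_i)\overline{g(x_i)}.$$
Each gives an iteration
$$f_0=0,\qquad f_{n+1}=f_n+A(f-f_n),\qquad\text{so that}\quad f-f_n=(I-A)^nf. \tag{2.1}$$
The choice $A=A_\Psi$ is the *spline iteration*, $A=A_\Psi^*$ produces a *series expansion*, and $A=A^+_\Psi$ is the *method of adaptive weights*. These are the algorithms of [FG, Thms. 3.1–3.3], with $P$ in place of the integrable filters used there.

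PROPOSITION 2.1 (cf. [Gr], [AGH]). *Let $R_kf(x)$ be the supremum over $y\in K_\delta$ of the modulus of the difference between $f(x+y)$ and the terms of degree $<k$ of its Taylor series at $x$. Then*
$$\|R_kf\|_2\le\sum_{j\ge k}\frac{(\delta\omega)^j}{j!}\,\|f\|_2\qquad\text{for } f\in B^2_\omega,\ k\ge0. \tag{2.2}$$
*The same holds for periodic functions with spectrum in $K_\omega$, if integrals are replaced by mean values. For every $\delta$-PU,*
$$\|I-A_\Psi\|\le e^{\delta\omega}-1,\qquad \|I-A_\Psi^+\|\le e^{2\delta\omega}-1. \tag{2.3}$$

*Proof.* We have $R_kf\le\sum_{j\ge k}\delta^j|D^jf|/j!$, and $\|\,|D^jf|\,\|_2\le\omega^j\|f\|_2$ by Plancherel's theorem. This gives (2.2). For (2.3) use $|f-Sp_\Psi f|\le R_1f$ and
$$\Big|\sum_i\psi_i|f(x_i)|^2-|f|^2\Big|\le2|f|R_1f+(R_1f)^2,$$
together with the self-adjointness of $A_\Psi^+$. $\square$

**3. The main results.** Throughout, $\delta$ and $\omega$ are positive numbers.

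**THEOREM 3.1** (Sharp maximal inequality). *Let $2\le p<\infty$. For all $m$ and all $f\in B^p_\omega(\mathbb R^m)$,*
$$\|f^\#_\delta\|_p\le\|f^*_\delta\|_p\le e^{\delta\omega}\|f\|_p. \tag{3.1}$$
*The supremum of $\|f^\#_\delta\|_p/\|f\|_p$ over $B^p_\omega(\mathbb R^m)\setminus\{0\}$ tends to $e^{\delta\omega}$ as $m\to\infty$.*

**COROLLARY A.** *Let $2\le p<\infty$ and $f\in B^p_\omega(\mathbb R^m)$. Then $\|\,|\nabla f|\,\|_p\le e\,\omega\|f\|_p$, and every $\delta$-PU satisfies*
$$(1-e\,\delta\omega)\|f\|_p\le\|f\|_{p,\Psi}\le e^{\delta\omega}\|f\|_p. \tag{3.2}$$
*The supremum of $\|f\|_{p,\Psi}/\|f\|_p$ over all $f\neq0$ and all $\delta$-PUs tends to $e^{\delta\omega}$ as $m\to\infty$.*

*Remark 3.1.* The constants in (3.2) depend neither on $m$ nor on $p$, and the sampling points may cluster. The lower bound has content for $\delta\omega<1/e$. We do not claim that this range, or the constant in the gradient estimate, is optimal.

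Below the exponent $2$ nothing of (3.2) survives.

**THEOREM 3.2** (Failure for $p<2$). *Let $1\le p<2$ and $\varepsilon>0$. There exist a dimension $m$, a function $f\in B^p_\omega(\mathbb R^m)$, and two separated $\delta$-dense sets whose Voronoi partitions $\Psi_0,\Psi_1$ satisfy*
$$\|f\|_{p,\Psi_0}<\varepsilon\|f\|_p,\qquad \|f\|_{p,\Psi_1}>\varepsilon^{-1}\|f\|_p .$$
*In particular $\|f_\delta^\#\|_p>\varepsilon^{-1}\|f\|_p$.*

We turn to the algorithms. Let $r_m(\delta)$ and $r_m^+(\delta)$ be the suprema, over all $\delta$-PUs on $\mathbb R^m$, of the spectral radii of $I-A_\Psi$ and $I-A^+_\Psi$ on $B^2_\omega$. By (2.3) they are at most $e^{\delta\omega}-1$ and $e^{2\delta\omega}-1$.

**THEOREM 3.3** (Worst-case rates in $L^2$). *We have*
$$\lim_{m\to\infty}r_m(\delta)=e^{\delta\omega}-1,\qquad\lim_{m\to\infty}r^+_m(\delta)=e^{2\delta\omega}-1 .$$

**COROLLARY B.** *If $\delta\omega<\log2$, the spline iteration and the series expansion converge on $B^2_\omega(\mathbb R^m)$ for all $m$ and all $\delta$-PUs. If $\delta\omega>\log2$, then in every sufficiently large dimension each of them diverges for some $\delta$-PU and some $f$. The same statements hold for the method of adaptive weights with $\frac12\log2$ in place of $\log 2$.*

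*Remark 3.2.* In the worst case, adaptive weights thus need gaps half as large as the spline iteration. This concerns the undamped iteration (2.1). For $\delta\omega<\log2$ the operator $A_\Psi^+$ is positive and invertible by (2.2), so a relaxation parameter restores convergence.

The partitions used to prove Theorem 3.3 are not Voronoi partitions. For the spline iteration, Voronoi regions do strictly better than the worst case.

**PROPOSITION 3.4** (Voronoi partitions). *Let $\Psi$ be the Voronoi partition of a locally finite $\delta$-dense set in $\mathbb R^m$. Put $t=\delta\omega$ and $\kappa=e^t-1-t+t^2/2$. Then $\|(I-A_\Psi)^n\|\le2\kappa^n$ on $B^2_\omega$. In particular the spline iteration converges in every dimension if $\delta\omega\le0.91$.*

**4. Proofs.** We write $z=x+iy$. Let $\gamma_s$ be the centered Gaussian density with covariance $sI$, in whichever dimension is at hand. For a function $G$ on $\mathbb C^m$ put
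$$[G]_s=\iint G(x+iy)\,\gamma_s(y)\,dx\,dy .$$
Call $G$ *admissible* if, for some $c$ and all $N$, the integral of $|G|$ over the unit ball about $z$ is $O((1+|z|)^{-N}e^{c|y|})$. Let $\mathcal W$ be the class of functions whose distributional derivatives of order at most $2$ are admissible functions. Since $\partial_s\gamma_s=\frac12\Delta\gamma_s$, integration by parts gives
$$[\partial_{x_j}\partial_{x_k}G]_s=0,\qquad \frac{d}{ds}[G]_s=\tfrac12[(\Delta_x+\Delta_y)G]_s\qquad\text{for } G\in\mathcal W. \tag{4.1}$$
In the next two lemmas, subscripts on holomorphic functions denote partial derivatives.

LEMMA 4.1. *Let $p\ge2$ and $0\ne\hat f\in C_c^\infty$. Then $|f|^p$ and $|f|^{p-2}f_j\overline{f_k}$ belong to $\mathcal W$. Their derivatives of order at most $2$ are the pointwise derivatives taken off the zero set of $f$.*

*Proof.* By the Paley–Wiener theorem, $f$ and its derivatives are $O((1+|z|)^{-N}e^{c|y|})$ for all $N$. This settles the case $p=2$. It also settles the claim for $|f|^p$, which is of class $C^2$.

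Let $p>2$, $a=(p-2)/2$, and $\rho=(|f|^2+\epsilon)^{1/2}$ with $0<\epsilon\le1$. Then
$$(\Delta_x+\Delta_y)\rho^{p-2}=4a\rho^{p-6}(a|f|^2+\epsilon)|\nabla f|^2\ge4a\min(a,1)\,\rho^{p-4}|\nabla f|^2 .$$
Test this against a bump function and let $\epsilon\to0$. Fatou's lemma gives
$$\int_{|\zeta-z|\le1}|f|^{p-4}|\nabla f|^2\le C\sup_{|\zeta-z|\le2}|f|^{p-2}. \tag{4.2}$$
Put $L=\rho+|\nabla f|+|D^2f|+|D^3f|$. The derivatives of order at most $2$ of $\rho^{p-2}f_j\overline{f_k}$ are bounded by
$$C\big(\rho^{p-4}|\nabla f|^2L^2+L^p\big).$$
On a compact set this is at most $C'(1+|f|^{p-4}|\nabla f|^2)$, uniformly in $\epsilon$. By (4.2) and dominated convergence, the derivatives converge in $L^1_{\rm loc}$ to the pointwise derivatives of $|f|^{p-2}f_j\overline{f_k}$. The limits satisfy the displayed bound with $\epsilon=0$, so they are admissible by (4.2). $\square$

LEMMA 4.2 (Gaussian means). *For $2\le p<\infty$, $f\in B^p_\omega$, and $s>0$,*
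$$[\,|f|^p]_s\le e^{p^2\omega^2s/2}\,\|f\|_p^p. \tag{4.3}$$

*Proof.* Assume first that $0\neq\hat f\in C_c^\infty$, and put $\Phi(s)=[\,|f|^p]_s$. Off the zero set of $f$, let $g$ be a local holomorphic branch of $f^{p/2}$. Two branches differ by a constant of modulus one. Hence the product of a derivative of $g$ with the conjugate of another does not depend on the branch. By Lemma 4.1, the functions $|g|^2=|f|^p$ and $g_j\overline{g_k}=\frac{p^2}4|f|^{p-2}f_j\overline{f_k}$ belong to $\mathcal W$.

Write $\Delta g=\sum g_{jj}$. Direct differentiation gives, off the zero set,
$$(\Delta_x+\Delta_y)|g|^2=4|\nabla g|^2,\qquad(\Delta_x+\Delta_y)|\nabla g|^2=4|D^2g|^2,$$
$$\Delta_x|g|^2=2|\nabla g|^2+2\operatorname{Re}\bar g\Delta g,$$
$$\sum_{j,k}\partial_{x_j}\partial_{x_k}(g_j\overline{g_k})-\Delta_x|\nabla g|^2=|\Delta g|^2-|D^2g|^2 .$$
Applying (4.1) to these identities, we obtain
$$\Phi'(s)=2[\,|\nabla g|^2]_s=-2[\operatorname{Re}\bar g\Delta g]_s,\qquad \Phi''(s)=4[\,|D^2g|^2]_s=4[\,|\Delta g|^2]_s .$$
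The Cauchy–Schwarz inequality yields $(\Phi')^2\le\Phi\Phi''$. Thus $\log\Phi$ is convex on $(0,\infty)$. Moreover $\Phi(s)\to\|f\|_p^p$ as $s\to0$.

By the Paley–Wiener theorem, $\int|f(x+iy)|^pdx\le Ce^{p\omega|y|}$. For $\eta>1$ we have
$$p\omega|y|\le\frac{\eta p^2\omega^2s}{2}+\frac{|y|^2}{2\eta s}.$$
Hence $\Phi(s)\le C'e^{\eta p^2\omega^2s/2}$, where $C'$ may depend on $f,m,\eta$ but not on $s$. A convex function with this growth has slope at most $p^2\omega^2/2$ everywhere. This proves (4.3) for smooth $\hat f$.

For general $f$, choose $\chi$ with $\chi(0)=1$ and with $\hat\chi$ smooth and supported in $K_1$. The Fourier transform of $f\chi(t\,\cdot)$ is smooth and supported in $K_{\omega+t}$. As $t\to0$ these functions converge to $f$ in $L^p(\mathbb R^m)$ and pointwise on $\mathbb C^m$. Fatou's lemma completes the proof. $\square$

*Remark 4.1.* Near a simple zero of $f$, the integral in (4.2) is finite exactly when $p>2$. This is where the argument breaks down for $p<2$.

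*Proof of Theorem 3.1.* We use the standard pointwise estimate in the Fock space (cf. [Z]). Let $\mu_s$ be the probability measure on $\mathbb C^m$ with density proportional to $e^{-|\zeta|^2/2s}$, and put $G(x)=\int|f(x+\zeta)|^pd\mu_s(\zeta)$. For $w\in\mathbb C^m$, a change of variables and the sub-mean-value property give
$$G(x)=e^{-|w|^2/2s}\int\big|f(x+w+\zeta)\,e^{-\zeta\cdot\bar w/(ps)}\big|^pd\mu_s(\zeta)\ge e^{-|w|^2/2s}|f(x+w)|^p .$$
Since $\int G=[\,|f|^p]_s$, Lemma 4.2 implies
$$\|f^*_\delta\|_p^p\le\exp\Big(\frac{\delta^2}{2s}+\frac{p^2\omega^2s}2\Big)\|f\|_p^p .$$
The choice $s=\delta/(p\omega)$ gives (3.1).

For the sharpness we may dilate so that $\omega=1$. Fix $\epsilon>0$ and let $m$ be large. Put
$$\nu=(1+\epsilon)m/p,\qquad f(x)=|x|^{-\nu}J_\nu(|x|).$$
By Poisson's integral for $J_\nu$, the function $f$ is a superposition of the functions $\cos(t|x|)$, $|t|\le1$. As $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, its entire extension is $O(e^{|\operatorname{Im}z|})$. So its spectrum lies in $K_1$.

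Up to the area of the unit sphere, $\|f\|_p^p$ equals
$$\int_0^\infty|J_\nu(r)|^p\,r^{-1-\epsilon m}dr .$$
We use the classical facts $|J_\nu|\le1$, $|J_\nu'|\le1$, and $J_\nu(\nu)\ge c\nu^{-1/3}$ for large $\nu$ [W]. The part $r>(1+\epsilon)\nu$ of the integral is at most $((1+\epsilon)\nu)^{-\epsilon m}/(\epsilon m)$. The interval of length $\frac c2\nu^{-1/3}$ ending at $\nu$ contributes at least $c'\nu^{-(p+4)/3}\nu^{-\epsilon m}$. Hence $f\in B^p_1$, and the ball $K_{(1+\epsilon)\nu}$ carries the fraction $1-o(1)$ of $\|f\|_p^p$.

On the sphere of radius $r+\delta$, the function $f_\delta^\#$ is at least the value of $|f|$ on the sphere of radius $r$. Therefore
$$\frac{\|f_\delta^\#\|_p^p}{\|f\|_p^p}\ge(1-o(1))\Big(1+\frac\delta{(1+\epsilon)\nu}\Big)^{m-1}\longrightarrow e^{p\delta/(1+\epsilon)^2}.$$
Since $\epsilon$ was arbitrary, the proof is complete. $\square$

*Proof of Corollary A.* Let $\omega=1$. Cauchy's estimate on complex lines gives $|\nabla f|\le f_1^*$, and (3.1) gives the gradient bound. The upper bound in (3.2) follows from $\sum\psi_i|f(x_i)|^p\le(f_\delta^\#)^p$.

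For the lower bound we may assume $\delta<1$. If $h$ is holomorphic in the unit disc and $|h|\le M$, the Schwarz–Pick lemma implies $|h(0)|\le|h(t)|+|t|M$. Applying this on the complex line through $x$ and $x_i$, we find $|f(x)|\le|f(x_i)|+\delta f_1^*(x)$ whenever $\psi_i(x)\neq0$. Thus
$$|f|\le\Big(\sum_i\psi_i|f(x_i)|^p\Big)^{1/p}+\delta f_1^*,$$
and it remains to take norms.

Finally, given $f$ and a small $h>0$, let $T(x)$ be a point of $h\mathbb Z^m\cap K_\delta(x)$ at which $|f|$ is largest. Ties are broken by a fixed enumeration. Then $|f\circ T|\to f^\#_\delta$ pointwise as $h\to0$. The last assertion follows from Fatou's lemma and Theorem 3.1. $\square$

For Theorem 3.2 we work with real trigonometric polynomials that are periodic with respect to a cubic lattice. We write $\|\cdot\|_{(p)}$ for the $L^p$-mean over a period. Put $U_RF(x)=\max_{K_R(x)}F$, $r=\delta/4$, and
$$d(F)=\sum_{R\in\{r,\delta\}}\ \sum_{\pm}\big\|U_R(\pm F)-1\big\|_{(p)} .$$

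LEMMA 4.3 (Compression of the spectrum). *Let $1\le p<2$ and $p/2<\theta^2<1$. Let $F$ be a real periodic trigonometric polynomial on $\mathbb R^m$ with spectrum in $K_\lambda$, where $\lambda>0$, and let $\epsilon>0$. Then there is a real periodic trigonometric polynomial $f$, in a larger number of variables, with spectrum in $K_{\theta\lambda}$ and*
$$\big|\,\|f\|_{(p)}-\|F\|_{(p)}\big|<\epsilon,\qquad d(f)<d(F)+\epsilon .$$

*Proof. Step 1: approximation by an algebraic polynomial.* Fix $v$ with $p/2<v<\theta^2$. For large $\sigma$ put $n=\lfloor\theta^2\lambda^2\sigma^2\rfloor$. For $0\le k\le\lambda$, expand $e^{ikt}$ in the Hermite polynomials that are orthogonal for $\gamma_{v\sigma^2}$ on $\mathbb R$. Let $e_k$ be the remainder after the terms of degree at most $n$. The generating function of these polynomials shows that
$$\|e_k\|^2_{L^2(\gamma_{v\sigma^2})}=\Pr(\Pi>n),\qquad\|e_k'\|^2_{L^2(\gamma_{v\sigma^2})}=k^2\Pr(\Pi>n-1),$$
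where $\Pi$ is a Poisson variable with mean $v\sigma^2k^2$. Since $v<\theta^2$, both norms tend to $0$ as $\sigma\to\infty$.

Since $v>p/2$, Hölder's inequality gives
$$\|\phi(\cdot+h)\|_{L^p(\gamma_{\sigma^2})}\le C(p,v)\,\|\phi\|_{L^2(\gamma_{v\sigma^2})}\qquad\text{for }|h|\le\sigma .$$
Indeed, after scaling to $\sigma=1$, the function $\gamma_1(t-h)\gamma_v(t)^{-p/2}$ has Gaussian decay, uniformly for $|h|\le1$. Now
$$(e_k)^\#_{2\delta}(t)\le|e_k(t)|+\int_{-2\delta}^{2\delta}|e_k'(t+h)|\,dh,$$
so the left side tends to $0$ in $L^p(\gamma_{\sigma^2})$.

Apply this to each nonconstant exponential $e^{i\xi\cdot y}$ of $F$, with $k=|\xi|$ and $t=\xi\cdot y/|\xi|$, and take real parts. We obtain real polynomials $Q$ of degree at most $n$ on $\mathbb R^m$ such that
$$\beta_\sigma:=\big\|(F-Q)^\#_{2\delta}\big\|_{L^p(\gamma_{\sigma^2})}\to0\qquad(\sigma\to\infty). \tag{4.4}$$

*Step 2: return to trigonometric polynomials.* Fix $\sigma$. For $x=(x_{jk})\in\mathbb R^{mN}$ define $\Gamma(x)\in\mathbb R^m$ by
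$$\Gamma_j(x)=\sigma\sqrt{2/N}\,\sum_{k=1}^N\sin(x_{jk}/\sigma).$$
Let $x$ be uniformly distributed over a period. As $N\to\infty$, the vector $\Gamma(x)$ converges in law to $\gamma_{\sigma^2}$, and its moments of every order stay bounded. So means of continuous functions of $\Gamma$ with polynomial growth converge to the Gaussian means.

The frequencies of $Q\circ\Gamma$ are the vectors $l/\sigma$ with $l\in\mathbb Z^{mN}$ and $|l|_1\le n$. Let $f_N$ be the part of $Q\circ\Gamma$ with $l\in\{-1,0,1\}^{mN}$. It is real. For these $l$ we have $|l|^2=|l|_1\le n$, so the spectrum of $f_N$ lies in $K_{\theta\lambda}$.

To estimate the rest, expand a monomial of degree $b\le n$ in $\Gamma$. Each term has size $O(N^{-b/2})$. A term with frequency $l/\sigma$, $|l|_1=a$, consists of $a$ exponentials determined by $l$ and $(b-a)/2$ cancelling pairs. There are $O(N^{(b-a)/2})$ such terms, so the Fourier coefficient is $O(N^{-a/2})$. Only $O(N^{a-1})$ vectors with $|l|_1=a$ have an entry of modulus at least $2$. Hence
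$$\|Q\circ\Gamma-f_N\|_{(2)}^2=O(1/N).$$
This difference has its spectrum in $K_{n/\sigma}$. By (2.2) with $k=0$, its local maximal function also tends to $0$ in the mean. Since $\Gamma$ is $\sqrt2$-Lipschitz, we conclude that
$$\limsup_{N\to\infty}\big\|(f_N-F\circ\Gamma)^\#_\delta\big\|_{(p)}\le\beta_\sigma. \tag{4.5}$$

*Step 3: local maxima.* Taylor's formula gives
$$|\Gamma(x+y)-\Gamma(x)-\Gamma'(x)y|\le|y|^2/(\sigma\sqrt{2N}).$$
The rows of $\Gamma'(x)$ are orthogonal. Their squared lengths $\frac2N\sum_k\cos^2(x_{jk}/\sigma)$ tend to $1$ in probability. Hence the Hausdorff distance between $\Gamma(K_R(x))$ and $K_R(\Gamma(x))$ tends to $0$ in probability. Since $F$ is bounded and Lipschitz,
$$\big\|U_R(\pm F\circ\Gamma)-(U_R(\pm F))\circ\Gamma\big\|_{(p)}\to0 .$$
Together with (4.5) this gives, for $R\le\delta$,
$$\limsup_{N\to\infty}\|U_R(\pm f_N)-1\|_{(p)}\le\|U_R(\pm F)-1\|_{L^p(\gamma_{\sigma^2})}+\beta_\sigma,$$
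$$\limsup_{N\to\infty}\big|\,\|f_N\|_{(p)}-\|F\|_{L^p(\gamma_{\sigma^2})}\big|\le\beta_\sigma .$$
As $\sigma\to\infty$, Gaussian means of continuous periodic functions tend to their mean values. In view of (4.4), it suffices to take first $\sigma$ and then $N$ large. $\square$

*Proof of Theorem 3.2.* The function $F_0(x)=\cos^{2j+1}(\pi x/r)$ on $\mathbb R$ has $d(F_0)=0$. Its norm $a=\|F_0\|_{(p)}$ is as small as we please when $j$ is large. Finitely many applications of Lemma 4.3 produce a real periodic trigonometric polynomial $F$ on some $\mathbb R^m$ with spectrum in $K_{\omega/2}$ and $a/2<\|F\|_{(p)}<2a$. Once $a$ is fixed, $d(F)$ can be made arbitrarily small.

Let $G$ be the periodic set on which both $U_r(F)$ and $U_r(-F)$ exceed $\frac12$. From the definition of $d$,
$$\|1_{G^c}\|_{(p)}\le2d(F),\qquad\|1_{G^c}F^\#_\delta\|_{(p)}\le3d(F).$$
Every point of $G$ is within distance $r$ of both $Z_0=\{F=0\}$ and $Z_1=\{F\ge\frac12\}$.

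For $i=0,1$, let $X_i$ be the union of a maximal $r/2$-separated subset of $Z_i$ and a maximal $r$-separated subset of $\{\operatorname{dist}(\cdot,Z_i)\ge3r\}$. This set is separated and $\delta$-dense. Let $T_i$ be its nearest-point map. A point of $G$ is within $3r/2$ of the first subset and at least $2r$ away from the second. So $T_i(G)\subseteq Z_i$, and therefore
$$|F\circ T_0|\le1_{G^c}F^\#_\delta,\qquad|F\circ T_1|\ge\tfrac12 1_G .$$

Take $\chi$ as in Lemma 4.2 and put $f=F\chi(t\,\cdot)$, which belongs to $B^p_\omega$ for $t\le\omega/2$. As $t\to0$,
$$t^{m/p}\|H\chi(t\,\cdot)\|_p\to\|H\|_{(p)}\|\chi\|_p$$
for every bounded measurable periodic $H$. Also $t^{m/p}\|\chi(tT_i(\cdot))-\chi(t\,\cdot)\|_p\to0$. Hence
$$\limsup_{t\to0}\frac{\|f\circ T_0\|_p}{\|f\|_p}\le\frac{6\,d(F)}a,\qquad\liminf_{t\to0}\frac{\|f\circ T_1\|_p}{\|f\|_p}\ge\frac{1-2d(F)}{4a}.$$
Choose first $a$, then $d(F)$, then $t$ sufficiently small. $\square$

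The operator $A_\Psi$ is in general not normal, so a large norm does not imply divergence. We therefore construct an eigenfunction.

LEMMA 4.4. *Let $\omega=1$. For all large $m$ there are a Borel map $T:\mathbb R^m\to\mathbb R^m$, a function $0\neq f\in B^2_1$, and a number $\lambda_m$ with the following properties. The map $T$ is the identity outside a bounded set, $|T(x)-x|\le\delta$, and*
$$P(f\circ T)=\lambda_mf,\qquad\lim_{m\to\infty}\lambda_m=e^\delta .$$

*Proof.* Put $n=(m-1)/2$, $\nu=\sqrt{n(n-1)}$, and $j(t)=\sqrt t\,J_{n-1/2}(t)$, so that
$$j''=(\nu^2t^{-2}-1)j .$$
Write $f(r)$ for the value of a radial function at radius $r$, and identify $f$ isometrically with $u(r)=c_mr^nf(r)\in L^2(0,\infty)$. The Hankel transform is unitary. It shows that the real radial functions in $B^2_1$ correspond to the real Hilbert space $\mathcal H$ of all
$$u(r)=\int_0^1j(r\rho)a(\rho)\,d\rho,\qquad a\in L^2(0,1)\text{ real},\quad\|u\|=\|a\|.$$

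*Step 1: every $u\in\mathcal H$ varies slowly near $\nu$.* The function $j'^2+(1-\nu^2t^{-2})j^2$ has derivative $2\nu^2t^{-3}j^2\ge0$ and tends to $2/\pi$ at infinity. Thus $|j'|\le1$ on $[\nu,\infty)$. On $(0,\nu)$ we have $jj''\ge0$, so
$$\int_0^\nu j'^2\le j(\nu)j'(\nu)\le\sqrt\nu .$$
The Cauchy–Schwarz inequality gives $|u'(r)|^2\le\|u\|^2r^{-1}\int_0^rj'^2$. For $\nu\ge4$ it follows that
$$|u'(r)|\le2\nu^{-1/4}\|u\|\qquad\text{if }|r-\nu|\le\sqrt\nu. \tag{4.6}$$

*Step 2: some $u_0\in\mathcal H$ is concentrated near $\nu$.* Fix a real $\phi\in C_c^\infty(0,1)$ of norm $1$. Let $u_0$ correspond to $a(\rho)=\epsilon^{-1/2}\phi((1-\rho)/\epsilon)$ with $\epsilon=\nu^{-2/3}$. By the differential equation, $(r^2-\nu^2)u_0$ is the Hankel transform of $-a''+\nu^2(\rho^{-2}-1)a$. This function has norm $O(\epsilon^{-2}+\nu^2\epsilon)=O(\nu^{4/3})$. Hence $\|(r-\nu)u_0\|=O(\nu^{1/3})$. With $\ell=\nu^{2/5}$ and $S=[\nu-\ell,\nu+\ell]$, we get $\int_Su_0^2\to1$.

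*Step 3: an extremal problem.* Put $\eta=\nu^{-2/9}$ and
$$\mathcal J(u)=\int_S(u^2-\eta^2)_+\,dr .$$
Since $\ell\eta^2\to0$, we have $\mathcal J(u_0)\to1$. Weak convergence in $\mathcal H$ implies bounded pointwise convergence on $S$. So $\mathcal J$ attains its maximum on the unit ball of $\mathcal H$, say at $u$.

Let $E=\{r\in S:|u(r)|>\eta\}$. For every $v$ in the unit ball,
$$\int_E(v^2-\eta^2)\le\mathcal J(v)\le\mathcal J(u)=\int_E(u^2-\eta^2).$$
Thus $u$ maximizes the quadratic form $\int_Ev^2$. Its maximum $\mu$ lies between $\mathcal J(u_0)$ and $1$, so $\mu\to1$. The operator $P$ preserves real radial functions. Hence the function $f$ corresponding to $u$ satisfies
$$P(1_Ef)=\mu f, \tag{4.7}$$
where $1_E$ is regarded as a radial function.

*Step 4: the map $T$.* For $r\in E$ and large $m$, (4.6) gives
$$|u(r-\delta)-u(r)|\le2\delta\nu^{-1/4}\le2\delta\nu^{-1/36}|u(r)| .$$
Therefore
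$$\frac{f(r-\delta)}{f(r)}=\Big(1-\frac\delta r\Big)^{-n}\frac{u(r-\delta)}{u(r)}\ge\beta:=e^{\delta n/(\nu+\ell)}\big(1-2\delta\nu^{-1/36}\big).$$
Here $\beta\to e^\delta>1$. By the intermediate value theorem there is a least $t(r)\in[0,\delta]$ with $f(r-t(r))=\beta f(r)$. The function $t$ is lower semicontinuous on $E$, hence Borel.

Put $T(x)=x-t(|x|)\,x/|x|$ if $|x|\in E$, and $T(x)=x$ otherwise. Then $f\circ T=f+(\beta-1)1_Ef$. By (4.7) the lemma holds with $\lambda_m=1+(\beta-1)\mu$. $\square$

*Proof of Theorem 3.3.* Let $\omega=1$. The upper bounds are contained in (2.3). The operator $A_\Psi^+$ is self-adjoint and $\langle A_\Psi^+f,f\rangle=\|f\|^2_{2,\Psi}$. So the lower bound for $r_m^+$ follows from the last assertion of Corollary A.

For $r_m$, apply Lemma 4.4 with some $\delta'<\delta$, and put $A_Tg=P(g\circ T)$. Weak convergence in $B^2_1$ implies locally uniform convergence, and $T$ is the identity outside a bounded set. Hence $A_T-I$ is compact. For large $m$ we have $\lambda_m>1$, so $\lambda_m$ is an isolated point of the spectrum of $A_T$.

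Fix such an $m$. Let $T_h(x)$ be a point of $h\mathbb Z^m$ nearest to $T(x)$. For small $h$ this map defines a $\delta$-PU $\Psi_h$, and
$$|g\circ T_h-g\circ T|\le h\sqrt m\,\sum_k(\partial_kg)^\#_\delta .$$
By (2.2), $\|A_{\Psi_h}-A_T\|\to0$ as $h\to0$. An isolated point of the spectrum persists under small perturbations in norm [Kt, Chap. IV, § 3]. So $A_{\Psi_h}$ has spectrum arbitrarily close to $\lambda_m$, and $r_m(\delta)\ge\lambda_m-1$. Let $m\to\infty$ and then $\delta'\to\delta$. $\square$

*Proof of Corollary B.* Convergence follows from (2.1) and (2.3). Beyond the stated values of $\delta\omega$, Theorem 3.3 provides in every large dimension a $\delta$-PU for which $I-A$ has spectral radius greater than $1$. The same is then true of the adjoint. The powers of such an operator are unbounded, and the uniform boundedness principle gives an $f$ for which (2.1) diverges. $\square$

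*Proof of Proposition 3.4.* Let $T$ be the nearest-point map of the set $X$, and put
$$\varphi=\tfrac12\operatorname{dist}(\cdot,X)^2-\tfrac14\delta^2 .$$
This function is Lipschitz, $|\varphi|\le\delta^2/4$, and $\nabla\varphi(x)=x-T(x)$ almost everywhere. Hence $|f\circ T-f+\nabla\varphi\cdot\nabla f|\le R_2f$. Integration by parts gives
$$\Big|\int\bar f\,\nabla\varphi\cdot\nabla f\Big|=\Big|\int\varphi\,\big(|\nabla f|^2+\bar f\Delta f\big)\Big|\le\frac{t^2}2\|f\|_2^2 .$$
Together with (2.2) this shows that $|\langle(I-A_\Psi)f,f\rangle|\le\kappa\|f\|_2^2$.

By Berger's power inequality [Pe], an operator with numerical radius at most $\kappa$ has $n$th power of norm at most $2\kappa^n$. Finally, $\kappa$ increases with $t$ and is less than $0.99$ at $t=0.91$. $\square$
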